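# On the converse correspondence from logistic regression modelling to Bayesian log-linear modelling with $g$-priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A log-linear model for $P$ binary factors determines $P$ logistic regressions, one for each choice of outcome, and a $g$-prior on the log-linear parameters gives each regression a $g$-prior. We ask which other priors have this property. Correlating every term with its complementary term gives a one-parameter family, which we call aliased $g$-priors. For saturated models and fixed $g$, we prove that their mixtures are the only solutions that are invariant under relabelling and consistent across tables of all dimensions. We then drop invariance and consistency, and consider the model that contains all terms with at most $k\ge3$ factors. As $P\to\infty$, every prior that gives each regression a $g$-prior, or a mixture of $g$-priors, behaves like a mixture of aliased $g$-priors on rescaled random subtables of fixed dimension. In this sense, the logistic priors determine the log-linear prior if and only if $k\le P/2+o(\sqrt P)$. The conclusion fails for $k=2$.

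## 1 Introduction

Let $P$ binary factors be labelled $1,\dots,P$, with levels coded as $\pm1$. A cell of their contingency table is a vector $z\in\{-1,1\}^P$, with expected count $\mu(z)$. For a set $S$ of factors, write $\chi_S(z)=\prod_{i\in S}z_i$. A hierarchical log-linear model, with a collection $\mathcal M$ of non-empty terms, is
$$
\log\mu(z)=\lambda_\emptyset+\sum_{S\in\mathcal M}\lambda_S\chi_S(z).
$$
Any factor can serve as an outcome. For factor $i$, the implied logistic regression is
$$
\operatorname{logit}\Pr(z_i=1\mid\text{other factors})=\sum_{S\in\mathcal M,\ S\ni i}2\lambda_S\,\chi_{S\setminus\{i\}}(z). \tag{1}
$$

Papathomas (2018) proved that a $g$-prior on the log-linear parameters implies the logistic $g$-prior for the coefficients of (1), when the model is saturated in the factors other than the outcome. The same holds for mixtures of $g$-priors. Jing and Papathomas (2020) studied the matching of maximum likelihood estimates and deviances. Both papers start from the log-linear model.

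Suppose instead that an investigator is willing to use a $g$-prior for the logistic regression, whichever factor is the outcome. Every parameter except $\lambda_\emptyset$ appears in at least one of these regressions. Is the investigator committed to the log-linear $g$-prior?

A small example shows that the answer can be no. Call a cell even or odd according to whether the product of its levels is $1$ or $-1$. In a $2\times2\times2$ table, set $\log\mu(z)=0$ on the four even cells, and let $\log\mu(z)$ be independent $N(0,\sigma^2)$ variables on the four odd cells. For any outcome, each of the four log-odds compares an even cell with an odd cell, and each odd cell is used once. The four log-odds are therefore independent $N(0,\sigma^2)$ variables, which is a $g$-prior for the saturated logistic regression. All three regressions receive a $g$-prior, although the joint prior asserts that four cells have equal means.

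We show that in large tables this checkerboard pattern is the only obstruction, in two senses. Theorem 1 is exact. It concerns saturated models and priors that are invariant under relabelling and consistent across dimensions, and it also covers non-Normal distributions for the log-odds. Theorem 2 assumes neither invariance nor consistency. It concerns models that contain all terms with at most $k\ge3$ factors, and identifies every possible limiting behaviour of a random subtable as $P\to\infty$. It also gives the exact strength that the checkerboard can attain. In the limit, this is the proportion of terms whose complement belongs to the model.

The closest characterization that we know is due to Geiger and Heckerman (1997). They showed that global and local parameter independence, in both directions of a two-way table, force a positive prior density to be Dirichlet. Rusakov and Geiger (2001) studied global independence alone. Our assumptions involve only the conditional distribution of each factor given all the others, and say nothing about marginal tables.

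Section 2 defines the priors and the way in which they are compared. Section 3 states the results, and Section 4 gives two illustrations. A discussion follows, and the proofs are in the Appendix.

## 2 The $g$-prior and aliased $g$-priors

We use the specification in Papathomas (2018), which follows Ntzoufras et al. (2003). Let $N$ be the number of observations, $n_{ll}$ the number of cells and $n_{lt}$ the number of covariate patterns. The log-linear $g$-prior is Normal with covariance $g(n_{ll}/N)(X_{ll}^\top X_{ll})^{-1}$, and only the intercept may have a non-zero mean. The logistic $g$-prior, with the numbers of trials replaced by their average, is Normal with mean zero and covariance $4g(n_{lt}/N)(X_{lt}^\top X_{lt})^{-1}$. Here $X_{ll}$ and $X_{lt}$ are the design matrices.

Neither prior depends on the coding of the factors. With our coding, $X_{ll}^\top X_{ll}=n_{ll}I$ and $X_{lt}^\top X_{lt}=n_{lt}I$. From now on we ignore the log-linear intercept and write $\lambda=(\lambda_S)_{S\in\mathcal M}$. The log-linear $g$-prior makes the $\lambda_S$ independent $N(0,g/N)$ variables. By (1), outcome $i$ receives the logistic $g$-prior exactly when this is true of the parameters with $S\ni i$.

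**Compatible priors.** A prior for $\lambda$ is *compatible* if, for every $i$, the vector $(\lambda_S)_{S\ni i}$ is distributed as a mixture of $N(0,(g/N)I)$ distributions over $g>0$. The mixing distribution may depend on $i$. The prior is *compatible with fixed $g$* if every mixing distribution is a point mass at that value.

The definition gives the Normal solutions at once. A Normal prior is compatible with fixed $g$ if and only if its means are zero, its variances are $g/N$, and distinct terms that share a factor are uncorrelated. Covariances between disjoint terms are restricted only by positive semi-definiteness. No converse can therefore hold coefficient by coefficient.

**Aliased $g$-priors.** For $c\in[-1,1]$, the *aliased $g$-prior* is the centred Normal prior with variances $g/N$ and
$$
\operatorname{Corr}(\lambda_S,\lambda_{S^c})=c\quad\text{whenever }S,S^c\in\mathcal M,
$$
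all other correlations being zero. Here $S^c$ is the complement of $S$, which is its alias in a half-fraction of the $2^P$ design. These priors and their mixtures over $c$ are compatible with fixed $g$. The value $c=0$ gives the $g$-prior.

Write $\chi(z)=z_1\cdots z_P$. In the saturated model, the aliased $g$-prior says that the $\log\mu(z)$ are, up to a common additive constant, independent centred Normal variables with variances
$$
2^P(g/N)\{1+c\chi(z)\}. \tag{2}
$$
The example in Section 1 has $c=-1$.

**Subtables.** Fix $d$ and write $[d]=\{1,\dots,d\}$. Choose a cell $z$ and distinct factors $i_1,\dots,i_d$ uniformly at random. For $T\subseteq[d]$, let $z^T$ be $z$ with the levels of the factors $i_j$, $j\in T$, reversed. These $2^d$ cells form a subtable. Define
$$
W(T)=\frac{\log\mu(z^T)-\log\mu(z)}{s},\qquad s^2=\frac4P\sum_{S\in\mathcal M}|S|\lambda_S^2 .
$$
The scale $s$ is the root mean square of the log-odds, over all outcomes and covariate patterns.

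Let $L(\lambda)$ be the distribution of $(W(T))_{T\subseteq[d]}$ for a given $\lambda$. It is the empirical distribution of the rescaled subtables of one table. Let $\bar L_c$ be its average under the aliased $g$-prior, which does not depend on $g$ or $N$. We write $\operatorname{dist}$ for the bounded Lipschitz distance between distributions.

Two families will appear as limits. Below, $\triangle$ denotes symmetric difference.

- For $\theta\in[0,1]$, $K_\theta$ is the centred Normal law with $W(\emptyset)=0$ and $\operatorname{Var}\{W(T)-W(T')\}=1+\theta+\dots+\theta^{|T\triangle T'|-1}$ for $T\ne T'$.
- For $\rho\in[-1,1]$, the checkerboard law $C_\rho$ is the law of $V(T)-V(\emptyset)$, where the $V(T)$ are independent $N(0,\{1+\rho(-1)^{|T|}\}/2)$ variables.

Note that $C_0=K_0$.

## 3 Correspondence from logistic regression to log-linear models

We start with saturated models. The $g$-prior then says that the log-odds of the outcome are independent and identically distributed across covariate patterns.

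**Theorem 1:** For each $P\ge1$, let $\Pi_P$ be a prior for the saturated model on the $2^P$ table. Assume that:

(i) $\Pi_P$ is invariant under permuting the factors and under exchanging the levels of any factor;

(ii) under $\Pi_{P+1}$, the ratios of the cell means in the subtable $z_{P+1}=1$ have the law given by $\Pi_P$;

(iii) for every outcome, the $2^{P-1}$ log-odds are independent with a common law $F$, whose characteristic function is non-zero on a dense set.

Then there is an exchangeable pair $(F_0,F_1)$ of random distributions, the same for all $P$, with two properties. Almost surely, the difference of independent draws from $F_1$ and $F_0$ has law $F$. Given the pair, the $\log\mu(z)$ are, up to a common additive constant, independent with law $F_0$ on even cells and $F_1$ on odd cells. Conversely, every such pair defines priors that satisfy (i)–(iii).

*Proof:* Exchangeability makes a log-odds independent of much of the rest of the table. Comparing two adjacent log-odds then shows that cells of equal parity have the same conditional law. The details are in the Appendix.

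For example, taking $F_0=F_1$ to be the law of the logarithm of a Gamma variable gives the symmetric Dirichlet prior. For Normal $F$, the solutions can be listed.

**Corollary 1:** If $F=N(0,\sigma^2)$ in Theorem 1, then each $\Pi_P$ is a mixture of aliased $g$-priors with $g/N=\sigma^2/2^{P+1}$. The mixing distribution for $c$ is symmetric and does not depend on $P$.

By the theorem of Cramér (1936), independent variables with a Normal difference are themselves Normal, possibly degenerate. Hence $F_0$ and $F_1$ are Normal, with a common mean and variances that add up to $\sigma^2$. The Corollary follows from (2).

Assumption (ii) ties $g$ to $P$, and it excludes the unit information choice $g=N$. The main result has no such restriction. Let $\mathcal M_k$ be the model that contains all terms with at most $k$ factors. For this model, let $\mathcal A_{P,k}$ be the set of mixtures of the laws $\bar L_c$ over $c\in[-1,1]$. Let $\Phi$ be the standard Normal distribution function.

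**Theorem 2:** Fix $d\ge1$.

(a) For every $\varepsilon>0$,
$$
\sup_{3\le k\le P}\ \sup_{\Pi}\ \Pi\big\{\operatorname{dist}(L(\lambda),\mathcal A_{P,k})>\varepsilon\big\}\longrightarrow0\qquad(P\to\infty),
$$
where $\Pi$ ranges over all compatible priors on $\mathcal M_k$.

(b) Let $3\le k=k_P\le P$, with $k/P\to\alpha$ and $(2k-P)/\sqrt P\to\kappa\in[-\infty,\infty]$. Consider any sequence of compatible priors on $\mathcal M_k$.

- If $\alpha<1/2$, then $L(\lambda)\to K_{1-2\alpha}$ in probability.
- If $\alpha\ge1/2$, then $\operatorname{dist}(L(\lambda),\mathcal C_r)\to0$ in probability. Here $\mathcal C_r$ is the set of mixtures of $C_\rho$ with a symmetric mixing distribution on $[-r,r]$, and
$$
r=\max\{0,\ 2-1/\Phi(\kappa)\}.
$$
Every member of $\mathcal C_r$ is the limit of $E\,L(\lambda)$ under some mixtures of aliased $g$-priors.

*Proof:* For $\alpha>0$, a linear transformation reduces every limit to the situation behind Theorem 1. The bound $|\rho|\le r$ comes from an estimate on how multiplication by a polynomial of low degree changes the sizes of terms. For $\alpha=0$, we prove a joint central limit theorem for the log-odds of different outcomes. The details are in the Appendix.

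The number $r$ is the limiting proportion of terms whose complement is also in the model.

**Corollary 2:** Let $d\ge2$ and $3\le k_P\le P$. Then $\operatorname{dist}(L(\lambda),\bar L_0)\to0$ in probability, for every sequence of compatible priors on $\mathcal M_{k_P}$, if and only if
$$
\limsup_{P\to\infty}\frac{2k_P-P}{\sqrt P}\le0 .
$$

To see this, pass to subsequences on which $\alpha$ and $\kappa$ exist. If $\kappa\le0$, Theorem 2(b) allows only one limit, which is also that of the $g$-prior. If $\kappa>0$, then $r>0$. Under $(C_r+C_{-r})/2$, the variable $W(\{1,2\})$ is an equal mixture of $N(0,1+r)$ and $N(0,1-r)$, whereas under $C_0$ it is $N(0,1)$.

## 4 Illustrations

### 4.1 A model for coronary heart disease data

Papathomas (2018, Section 4.2) fits the model $AC+AD+AE+BCDEF$ to a $2^6$ table. This model contains four complementary pairs of terms,
$$
(A,BCDEF),\quad(AC,BDEF),\quad(AD,BCEF),\quad(AE,BCDF).
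$$
Under the aliased $g$-prior with $c=1$, all six logistic regressions receive exactly the priors that they receive under the $g$-prior. Yet $\lambda_{AC}=\lambda_{BDEF}$ with probability one, and no data can change this. Agreement of all the implied priors therefore does not guarantee agreement of the posteriors, even in large samples.

### 4.2 Models with pairwise interactions

Theorem 2 is false for $k=2$. Take $g=N$. Let the main effects $\lambda_{\{i\}}$ and the variables $\xi_{ij}$, $i<j$, be independent standard Normal, and put $\xi_{ji}=\xi_{ij}$. Let $e_1,\dots,e_P$ be fair signs, independent of each other and of these variables. Set
$$
\lambda_{\{i,j\}}=e_ie_j|\xi_{ij}|.
$$
This sign pattern is that of Mattis (1976). For fixed $i$, the signs $e_ie_j$, $j\ne i$, are independent and fair, so the prior is compatible with fixed $g$.

Fix a cell $z$, and let $\eta_1,\eta_2$ be the log-odds of factors 1 and 2 at that cell. Up to terms that are bounded in probability,
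$$
\tfrac12(e_1\eta_1,e_2\eta_2)=\sum_{j\ge3}e_jz_j\,(|\xi_{1j}|,|\xi_{2j}|).
$$
The summands are independent and centred, with unit variances and covariance $2/\pi$. Also, $s^2/(4P)\to1$ in probability. So, under $E\,L(\lambda)$, the pair $(|W(\{1\})|,|W(\{2\})|)$ converges to the absolute values of two standard Normal variables with correlation $2/\pi$. Under the $g$-prior, the two limits are independent. For $P\ge5$ the model has no complementary pairs, so aliasing cannot account for the difference.

## 5 Discussion

In the terminology of Consonni and Veronese (2008), the logistic priors are obtained from the log-linear prior by marginalization. Our results describe what is lost in this operation. Much information about individual coefficients is lost. On typical subtables of a large table, however, for $\mathcal M_k$ with $k\ge3$, only the strength of one checkerboard pattern is left undetermined. Even that is determined unless a non-vanishing proportion of the terms have their complements in the model.

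Invariance under the symmetries of the infinite cube was considered by Aldous (1985, Section 16). Austin (2008) showed that such laws have no general representation of the usual exchangeable-array form. In Theorem 1, independence of the log-odds is what makes a representation possible. Newman (2026) and Zheng and Zhou (2026) study a related rigidity question, namely when low-dimensional Normal marginals force an exchangeable sequence to be Normal.

Our results are restricted to binary factors, and Theorem 2 to the models $\mathcal M_k$. It gives no rate of convergence, and it does not assert that the priors are close as distributions of the full parameter vector.

## Appendix

In Lemmas 1 and 2, arrays are indexed by the finite subsets of $\mathbb N$. An array is *exchangeable* if its law is invariant under finite permutations of $\mathbb N$. We write $D_ih(T)=h(T\cup\{i\})-h(T)$ for $i\notin T$, and use the convention $0^0=1$.

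We use the representation theorem of Aldous and Hoover (Kallenberg 2005, Theorem 7.22). For an exchangeable real array $h$, there are independent uniform variables $U_R$, indexed by finite sets, such that $h(T)$ is almost surely a function of $(U_R)_{R\subseteq T}$. Once the elements of $T$ are enumerated, in any order, this function depends only on $|T|$.

**Lemma 1:** Let $h$ be exchangeable. Suppose that, for each $i$, the variables $D_ih(T)$, $T\not\ni i$, are independent, with characteristic functions $\varphi_{|T|}$ that are non-zero on a dense set. Then, given $U_\emptyset$, the variables $h(T)$, $T\neq\emptyset$, are independent, with characteristic functions $\psi_{|T|}$. Almost surely, $\psi_{n+1}\overline{\psi_n}=\varphi_n$ for all $n\ge1$.

*Proof:* We first show that, for $T\ne\emptyset$ and $i\notin T$,
$$
D_ih(T)\ \text{ is independent of }\ \{U_R:\ R\subseteq T\cup\{i\},\ R\not\supseteq T\}. \tag{A.1}
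$$
Put $Y_T=\exp\{\mathrm itD_ih(T)\}-\varphi_{|T|}(t)$. For $j\in T$, let $G_j$ be a function of the $U_R$ with $R\subseteq(T\cup\{i\})\setminus\{j\}$, bounded by one. Products of such functions generate the $\sigma$-field in (A.1). So it suffices to show that $E[Y_T\prod_{j\in T}G_j]=0$.

We apply the Cauchy–Schwarz inequality repeatedly, as in Gowers (2007). Let $X$ and $G$ be bounded functions of finitely many $U_R$, where $|G|\le1$ and $G$ involves no $R$ that contains $j$. Let $X'$ be $X$ with $j$ replaced by an unused index. Conditioning on the $U_R$ that involve neither $j$ nor the new index gives
$$
|E[GX]|^2\le E[X\overline{X'}].
$$
Apply this once for each $j\in T$, taking $G$ to be the product of the current copies of $G_j$. We obtain
$$
\Big|E\Big[Y_T\prod_{j\in T}G_j\Big]\Big|^{2^{|T|}}\le E\prod_{T'}Y^*_{T'},
$$
where $T'$ ranges over $2^{|T|}$ distinct sets that omit $i$, and each $Y^*_{T'}$ is $Y_{T'}$ or its conjugate. These variables are independent and centred. The right side is zero, which proves (A.1).

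Next, let $A_T(t)$ be the conditional characteristic function of $h(T)$ given $\{U_R:R\subsetneq T\}$. Take $T,T'$ of size $n\ge1$ whose union $B$ has size $n+1$. Let $\mathcal H$ be generated by the $U_R$ with $R\subseteq B$ and $R\notin\{T,T',B\}$. By (A.1), $h(B)-h(T)$ is independent of $\mathcal H$ and $U_{T'}$ jointly, and these determine $h(T')$. Therefore
$$
E\big[e^{\mathrm it\{h(T)+h(T')-h(B)\}}\mid\mathcal H\big]=\overline{\varphi_n(t)}\,A_{T'}(t).
$$
By symmetry, the same expectation equals $\overline{\varphi_n(t)}A_T(t)$. Thus $A_T=A_{T'}$ on a dense set, and hence everywhere by continuity.

Any two sets of size $n$ are joined by a chain of such pairs, so $A_T$ is almost surely the same for all of them. For disjoint $T$ and $T'$, the functions $A_T$ and $A_{T'}$ are also independent given $U_\emptyset$. Their common value $\psi_n$ is therefore a function of $U_\emptyset$.

In any finite family of non-empty sets, choose $T$ maximal under inclusion. Only $h(T)$ involves $U_T$, and integrating out $U_T$ replaces $e^{\mathrm ith(T)}$ by $\psi_{|T|}(t)$. Induction gives conditional independence. Finally, (A.1) shows that $D_ih(T)$ is independent of $U_\emptyset$, so $\psi_{n+1}\overline{\psi_n}=\varphi_n$. ∎

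**Proof of Theorem 1:** Identify a cell with the set $T$ of factors at level $-1$. By (ii) and Kolmogorov's extension theorem, the priors define one array $h(T)=\log\mu(T)-\log\mu(\emptyset)$. By (i), the array is exchangeable and $F$ is symmetric, so its characteristic function $\varphi$ is real.

Lemma 1 gives $\psi_{n+2}\overline{\psi_{n+1}}=\varphi=\psi_n\overline{\psi_{n+1}}$. Hence $\psi_{n+2}=\psi_n$ wherever $\varphi\ne0$, and so everywhere. Let $F_0$ and $F_1$ have characteristic functions $\psi_2$ and $\psi_1$.

With $B=\{P+1,P+2\}$, assumption (i) shows that $(h(T))_{T\subseteq[P]}$ has the law of $(h(T\cup B)-h(B))_{T\subseteq[P]}$. This is the required representation. Exchanging the levels of one factor exchanges $F_0$ and $F_1$, so the law of the pair may be symmetrized.

For the converse, (i) and (ii) are immediate. Exchangeability of the pair makes $F$ symmetric. The log-odds of one outcome involve disjoint pairs of cells of opposite parity, which gives (iii). ∎

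For $0\le\theta<1$, let $\Gamma_\theta$ be the centred Normal array with covariance $\theta^{|T\triangle T'|}$. The definitions of $K_\theta$ and $C_\rho$ extend to all finite subsets of $\mathbb N$.

**Lemma 2:** Let $W$ be exchangeable, with $W(\emptyset)=0$. Suppose that $W(\cdot\,\triangle B)-W(B)$ has the law of $W$ for every finite $B$. Suppose also that each $D_iW$ has law $\Gamma_\theta$ on the sets that omit $i$. If $0<\theta<1$, then $W$ has law $K_\theta$. If $\theta=0$, its law is a symmetric mixture of the $C_\rho$.

*Proof:* Define
$$
h(T)=(1-\theta)^{-|T|}\sum_{R\subseteq T}(-\theta)^{|T\setminus R|}W(R).
$$
This array is exchangeable. Direct calculation gives
$$
W(T)=\sum_{R\subseteq T}(1-\theta)^{|R|}\theta^{|T\setminus R|}h(R),\qquad
D_ih(T)=(1-\theta)^{-|T|-1}\sum_{R\subseteq T}(-\theta)^{|T\setminus R|}D_iW(R).
$$
The covariance of $\Gamma_\theta$ is a tensor power of $\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}$. The map $(y_0,y_1)\mapsto(y_0,y_1-\theta y_0)$ turns this matrix into $\operatorname{diag}(1,1-\theta^2)$. So, for each $i$, the $D_ih(T)$ are independent centred Normal variables with variances $(1-\theta)^{-2}b^{|T|}$, where $b=(1+\theta)/(1-\theta)$.

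Apply Lemma 1 and Cramér's theorem. Given $U_\emptyset$, the $h(T)$, $T\ne\emptyset$, are independent Normal variables with a common mean $a$. Their variances satisfy $v_n+v_{n+1}=(1-\theta)^{-2}b^n$. Hence
$$
v_n=v\{b^n+\rho(-1)^n\},\qquad v=\frac1{2(1-\theta)},
$$
where $a$ and $\rho$ are functions of $U_\emptyset$.

It follows that $W$ is conditionally Normal, with mean $a(1-\theta^{|T|})$. Writing $n=|T\cap T'|$, the binomial theorem gives its conditional covariance as
$$
v\,\theta^{|T\triangle T'|}\big\{1+\rho(2\theta-1)^n-(1+\rho)\theta^{2n}\big\}.
$$
Now $(W(T))_{T\subseteq[d]}$ has the law of $(W(T\cup B)-W(B))_{T\subseteq[d]}$, for every $B$ disjoint from $[d]$. Let $|B|\to\infty$ through even values. The conditional means of these differences tend to zero.

If $\theta>0$, the covariance of $W(T\cup B)$ and $W(T'\cup B)$ tends to $v\theta^{|T\triangle T'|}$, which gives $K_\theta$. If $\theta=0$, we obtain $C_\rho$, and $v_1,v_2\ge0$ gives $|\rho|\le1$. In this case $\rho$ is a function of $W$, by the law of large numbers. Translation by a single element changes its sign, so its law is symmetric. ∎

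**Proof of Theorem 2:** Steps 1–5 prove the convergence statements in (b). Step 6 proves the remaining claims. Put $\theta=\max(0,1-2\alpha)$. Let $M$ be the number of terms of $\mathcal M_k$, and $m$ the number that contain a given factor. For functions of $z$, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution, and $E_z$ is the corresponding expectation.

*Step 1: Removing the scale.* On an enlarged probability space, for each $i$ we can write
$$
\lambda_S=\gamma_i\xi^{(i)}_S\qquad(S\ni i), \tag{A.2}
$$
where $\xi^{(i)}$ is a standard Normal vector and $\gamma_i>0$. Since $k\ge3$, at least $P-1$ terms contain both $1$ and $i$. Summing $\lambda_S^2$ over these terms expresses $\gamma_i^2/\gamma_1^2$ as a ratio of two chi-squared variables, with the same number of degrees of freedom. Exponential tail bounds and a union bound give $\max_i|\gamma_i/\gamma_1-1|\to0$ in probability.

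The law $L(\lambda)$ is unchanged by scaling, so divide $\lambda$ and all the $\gamma_i$ by $\gamma_1$. On the event that some $\gamma_i$ then exceeds 2, set $\lambda$ and all the $\gamma_i$ to zero. This event has probability tending to zero. We may thus assume (A.2) with
$$
0\le\gamma_i\le2,\qquad\max_i|\gamma_i-1|\to0\ \text{ in probability}.
$$
We will not use independence between $\gamma_i$ and $\xi^{(i)}$. Now $E\lambda_S^2\le4$ and $s^2/(4m)\to1$ in probability. We may therefore replace $s$ by $2\sqrt m$ in the definition of $W$.

*Step 2: The case $\alpha=0$.* Define $\partial_i\chi_S=\chi_{S\setminus\{i\}}$ if $i\in S$, and $\partial_i\chi_S=0$ otherwise. Put
$$
p=\sum_{|S|=k}\lambda_S\chi_S,\qquad n_j=\binom{P-j}{k-j},\qquad a_i=\frac{\partial_ip}{\sqrt{n_1}},\qquad H_{ij}=\frac{\partial_i\partial_jp}{\sqrt{n_2}}.
$$
Among the terms that meet $\{i_1,\dots,i_d\}$, only $O(mk/P)$ have size less than $k$ or contain two of these factors. By Parseval's identity,
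$$
W(T)=-\sum_{j\in T}z_{i_j}\tilde a_j+o(1),\qquad\tilde a_j=a_{i_j}+o(1),
$$
in mean square. Here $\tilde a_j$ is $a_{i_j}$ with all terms that involve the other selected factors deleted. Given $\lambda$ and the selected factors, $\tilde a$ is independent of the signs $z_{i_j}$. To obtain the limit $K_1$, it is therefore enough to prove that, for each $t\in\mathbb R^d$,
$$
E_ze^{\mathrm iY}\to e^{-|t|^2/2}\ \text{ in probability},\qquad Y=\sum_jt_ja_{i_j}. \tag{A.3}
$$

We first bound the symmetric matrix $H$. Let $\|X\|_4=(E\operatorname{tr}X^4)^{1/4}$, where the expectation is over the parameters and $z$. Write $H=A_v+z_vB_v$, with $B_v=\partial_vH$. Then $\|A_v\|_4,\|B_v\|_4\le\|H\|_4$. By homogeneity, $(k-2)H=\sum_vz_vB_v$. Averaging over $z_v$ and applying Hölder's inequality gives
$$
(k-2)\|H\|_4^4=\sum_vE\operatorname{tr}\{(A_v^2B_v+A_vB_vA_v+B_vA_v^2+B_v^3)B_v\}\le4\|H\|_4^2\sum_v\|B_v\|_4^2 .
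$$
Every parameter in $B_v$ contains factor $v$. So $B_v=\gamma_v\{(k-2)/(P-2)\}^{1/2}G_v$, where, for fixed $z$, the non-zero entries of $G_v$ are jointly Normal with mean zero and variance one. Distinct entries above the diagonal have covariance at most $k/P$ in absolute value. The formula for Normal fourth moments gives
$$
E\operatorname{tr}G_v^4\le3k^2P^2+18P^3=o(P^4).
$$
The factors $k-2$ cancel, and we conclude that $E\operatorname{tr}H^4=o(P^4)$.

Since $\operatorname{tr}H^4=\sum_{i,j}(H^2)_{ij}^2$, it follows that $(H^2)_{i_ji_l}/(P-1)\to0$ in mean square for $j\ne l$. For fixed $z$, the off-diagonal entries of row $i$ of $H$ are $\gamma_i$ times standard Normal variables, with correlations $O(k/P)$. Hence $(H^2)_{ii}/(P-1)\to1$ in mean.

The rest of this step adapts the eigenfunction form of Stein's method in Meckes (2009). Put $q=k-1$ and
$$
y_v=\partial_vY=\Big(\frac q{P-1}\Big)^{1/2}\sum_jt_jH_{vi_j}.
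$$
We have just shown that $\tau=q^{-1}\sum_vy_v^2\to|t|^2$ in mean. Also, $q^{-1}\sum_vEy_v^4=O(k/P)$.

Let $\psi(u)=E_ze^{\mathrm iuY}$. Substitute $qY=\sum_vz_vy_v$ in $\psi'(u)=\mathrm iE_z[Ye^{\mathrm iuY}]$, average over each $z_v$, and use $|\sin x-x\cos x|\le|x|^3/3$. For $0\le u\le1$, this gives
$$
\big|\psi'(u)+u|t|^2\psi(u)\big|\le E_z\big|\tau-|t|^2\big|+\frac1{3q}\sum_vE_zy_v^4 .
$$
The right side tends to zero in probability. Integration proves (A.3).

*Step 3: Limits when $\alpha>0$.* Order all $P$ factors at random, and define $W(T)$ for every finite $T$ through $T\cap[P]$.

If $S$ is uniform among the terms that contain a given factor, then $|S|/P\to\min(\alpha,1/2)$ in probability. Its intersection with $\ell$ other given factors therefore has a parity sign with limiting mean $\theta^\ell$. By (A.2), each $D_jW$, averaged over the prior, converges in law to $\Gamma_\theta$.

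This convergence also holds given $\lambda$, in probability. Indeed, let $G$ be a bounded continuous function of finitely many coordinates of $D_jW$. Let $G_n$ be the average of its translates by $n$ disjoint sets of size $n$, formed from unused indices. Since $z$ is uniform, $E(G\mid\lambda)=E(G_n\mid\lambda)$ for large $P$. Thus
$$
\limsup_PE\big|E(G\mid\lambda)-E_{\Gamma_\theta}G\big|\le E_{\Gamma_\theta}\big|G_n-E_{\Gamma_\theta}G\big| .
$$
The right side tends to zero as $n\to\infty$, because the translates become pairwise independent when $\theta<1$.

Every subsequence has a further subsequence on which these convergences hold almost surely, for all $j$ and a countable convergence-determining family of functions $G$. We include the countably many convergences of Step 4 in this choice. It then suffices to argue for a deterministic sequence of parameters.

The laws of $W$ are tight, since each $W(T)$ is a finite sum of increments. Every weak limit satisfies the assumptions of Lemma 2. This proves (b) for $0<\alpha<1/2$. For $\alpha\ge1/2$, every limit is a symmetric mixture of the $C_\rho$, and it remains to show that $|\rho|\le r$.

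*Step 4: A uniform quadratic estimate.* Now $M=2^{P-o(P)}$ and $m/M\to1/2$. Put
$$
f=M^{-1/2}\sum_{S\in\mathcal M_k,\ |S|>P/4}\lambda_S\chi_S .
$$
The omitted terms are a vanishing proportion of the model. So $W(T)=\{f(z^T)-f(z)\}/\sqrt2+o(1)$ in mean square.

Fix $\varepsilon\le1/100$, and let $\mathcal B$ be the family of sets of at most $\varepsilon P$ factors. Then $|\mathcal B|\le2^{0.09P}$. For a deterministic family $\mathcal J$ of sets, let $\operatorname{pr}_{\mathcal J}$ be the orthogonal projection onto the span of the $\chi_R$, $R\in\mathcal J$. Put $q_B(\mathcal J)=\Pr(S\triangle B\in\mathcal J)$, where $S$ is uniform on $\mathcal M_k$. We claim that, uniformly over $w=\sum_{B\in\mathcal B}w_B\chi_B$ with $\|w\|\le1$,
$$
\|\operatorname{pr}_{\mathcal J}(wf)\|^2-\sum_{B}w_B^2\,q_B(\mathcal J)\to0\quad\text{in probability}. \tag{A.4}
$$

The first term is a quadratic form in the $w_B$. Its $(B,B')$ entry is $M^{-1}\sum\lambda_S\lambda_{S'}$, summed over the terms $S,S'$ of $f$ with $S\triangle B=S'\triangle B'\in\mathcal J$. Such terms always share a factor, because $|S\triangle S'|\le2\varepsilon P<|S|$. Group the pairs by their smallest common factor $i$.

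Group $i$ contributes $\gamma_i^2M^{-1}\sum\xi^{(i)}_S\xi^{(i)}_{S'}$. The sum has variance at most $2M$. Its mean is zero if $B\ne B'$, and is its number of terms if $B=B'$. Replacing each sum by its mean gives a diagonal matrix with entries $q_B(\mathcal J)+o(1)$, uniformly in $B$. The remainder has expected squared Frobenius norm at most $32P^2|\mathcal B|^2/M\to0$. This proves (A.4). Taking $\mathcal J$ to contain all sets gives $\|wf\|^2=\{1+o(1)\}\|w\|^2$.

Next, put $\delta=\varepsilon^{1/4}$ and $\ell=(k-P/2)_++\delta\sqrt P$. Let $\mathcal J_0$ consist of the sets with size within $\ell$ of $P/2$, and $\mathcal J_+$ of the sets with size greater than $P/2+\ell$. Multiplication by $\chi$ sends $\chi_R$ to $\chi_{R^c}$. Therefore
$$
|E_z(\chi w^2f^2)|\le\|\operatorname{pr}_{\mathcal J_0}(wf)\|^2+2\|\operatorname{pr}_{\mathcal J_+}(wf)\|\,\|wf\| . \tag{A.5}
$$
For $B\in\mathcal B$, we have
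$$
|S\triangle B|-P/2=(1-2|B|/P)(|S|-P/2)+\zeta .
$$
Given $|S|$, the variable $\zeta$ is twice a centred hypergeometric variable, up to sign, and has variance at most $\varepsilon P$. Chebyshev's inequality gives $q_B(\mathcal J_+)\le\sqrt\varepsilon$ and
$$
q_B(\mathcal J_0)\le\sqrt\varepsilon+\Pr\left\{\frac{2|S|-P}{\sqrt P}\ge-\frac{(2k-P)_+/\sqrt P+4\delta}{1-2\varepsilon}\right\}.
$$
For finite $\kappa$, the variable $(2|S|-P)/\sqrt P$ converges to a standard Normal variable conditioned to be at most $\kappa$. The last probability then tends to $r$, as $P\to\infty$ and then $\varepsilon\to0$. For $\kappa=-\infty$ it is eventually zero, and for $\kappa=\infty$ it is at most $r=1$.

Combine (A.4) and (A.5), letting $\varepsilon$ range over a sequence that tends to zero. For every $t>1+r$, there is an $\varepsilon>0$ such that, for all large $P$ in our deterministic sequence,
$$
E_z\{(1\pm\chi)f^2w^2\}\le t\|w\|^2\quad\text{for all $w$ of degree at most }\varepsilon P. \tag{A.6}
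$$

*Step 5: The bound on $\rho$.* Since $\|f\|\to1$, we may pass to a subsequence on which the array $(f(z^T))_T$ also converges in law. Every term of $f$ has more than $P/4$ factors, so the average of $f(z^T)$ over $T\subseteq[n]$ has mean square at most $(3/4)^n\|f\|^2$. The limit array is therefore recovered from its differences by subtracting their average. By Step 3, its entries are, given $\rho$, independent $N(0,1+\rho(-1)^{|T|})$ variables.

Let $\Lambda$ be the transition operator of the walk that chooses a factor uniformly and reverses its level with probability $1/2$. Then $\Lambda\chi_B=(1-|B|/P)\chi_B$. Fix $b>0$, and let $U_\pm$ be multiplication by $(1\pm\chi)\min(f^2,b)$.

The operator $U_\pm$ has norm at most $2b$. By (A.6), its compression to functions of degree at most $\varepsilon P$ has norm at most $t$. On the orthogonal complement of these functions, $\Lambda^n$ has norm at most $(1-\varepsilon)^n$. Hence, for all $n,j\ge1$,
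$$
\big\langle1,(\Lambda^nU_\pm\Lambda^n)^j1\big\rangle\le\{t+4b(1-\varepsilon)^n\}^j .
$$

Let $Z_1,\dots,Z_j$ be the positions of the stationary walk at intervals of $2n$ steps. They all have the same parity with probability $2^{1-j}$. The average of the left side over the two signs is therefore
$$
E\Big[\prod_{l=1}^j\min\{f(Z_l)^2,b\}\ \Big|\ Z_1,\dots,Z_j\text{ have the same parity}\Big].
$$
As $P\to\infty$, the walk chooses distinct factors with probability tending to one. The cells $Z_l$ then have the form $z^{T_l}$, with $T_1=\emptyset$ and every $|T_l|$ even. As $n\to\infty$, the sets $T_l$ are distinct with probability tending to one.

Letting $P$, $n$ and $b$ tend to infinity in that order gives $E(1+\rho)^j\le t^j$. This holds for all $j$ and all $t>1+r$, so $\rho\le r$ almost surely. By symmetry, $|\rho|\le r$.

*Step 6: Aliased priors, and part (a).* Suppose first that $\alpha\ge1/2$. Let $\mathcal M^*$ be the set of terms whose complement is in $\mathcal M_k$. The Normal limit for $|S|$ in Step 4 gives $|\mathcal M^*|/M\to r$, and this also holds when $\kappa=\pm\infty$.

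Take the aliased prior with $g/N=1$, and fix $z$ and the selected factors. The values of $M^{-1/2}\sum_S\lambda_S\chi_S$ at $z^T$ and $z^{T'}$ are jointly Normal, with covariance
$$
\frac1M\sum_{S\in\mathcal M_k}\chi_S(z^T)\chi_S(z^{T'})+\frac{c\,\chi(z^{T'})}M\sum_{S\in\mathcal M^*}\chi_S(z^T)\chi_S(z^{T'}) .
$$
Both families of terms are unions of size classes, and all but $o(M)$ terms have size $P/2+o(P)$. So the covariance is $o(1)$ if $T\ne T'$, and $1+cr\chi(z)(-1)^{|T|}+o(1)$ if $T=T'$. Since $\chi(z)$ is a fair sign,
$$
\bar L_c\to\tfrac12(C_{cr}+C_{-cr})\quad\text{uniformly in }c .
$$
This proves the last claim of (b). It also shows that every member of $\mathcal C_r$ is uniformly approximated by members of $\mathcal A_{P,k}$.

If $\alpha<1/2$, applying (b) to the $g$-prior gives $\bar L_0\to K_{1-2\alpha}$. In both cases, therefore, $\operatorname{dist}(L(\lambda),\mathcal A_{P,k})\to0$ in probability.

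If (a) were false, there would be a sequence of models and compatible priors along which the probability in (a) stayed bounded away from zero. On a subsequence, $k/P$ and $(2k-P)/\sqrt P$ would converge in the extended real line. This contradicts what we have just shown. ∎

## References

Aldous DJ (1985) Exchangeability and related topics. In: École d'Été de Probabilités de Saint-Flour XIII. Lecture Notes in Mathematics 1117. Springer, Berlin, pp 1–198

Austin T (2008) On the geometry of a class of invariant measures and a problem of Aldous. arXiv:0808.2268

Consonni G, Veronese P (2008) Compatibility of prior specifications across linear models. Stat Sci 23:332–353

Cramér H (1936) Über eine Eigenschaft der normalen Verteilungsfunktion. Math Z 41:405–414

Geiger D, Heckerman D (1997) A characterization of the Dirichlet distribution through global and local parameter independence. Ann Stat 25:1344–1369

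Gowers WT (2007) Hypergraph regularity and the multidimensional Szemerédi theorem. Ann Math 166:897–946

Jing W, Papathomas M (2020) On the correspondence of deviances and maximum likelihood and interval estimates from log-linear to logistic regression modelling. R Soc Open Sci 7:191483

Kallenberg O (2005) Probabilistic symmetries and invariance principles. Springer, New York

Mattis DC (1976) Solvable spin systems with random interactions. Phys Lett A 56:421–422

Meckes E (2009) On the approximate normality of eigenfunctions of the Laplacian. Trans Am Math Soc 361:5377–5399

Newman M (2026) Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654

Ntzoufras I, Dellaportas P, Forster JJ (2003) Bayesian variable and link determination for generalised linear models. J Stat Plan Infer 111:165–180

Papathomas M (2018) On the correspondence from Bayesian log-linear modelling to logistic regression modelling with $g$-priors. Test 27:197–220

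Rusakov D, Geiger D (2001) On parameter priors for discrete DAG models. In: Proceedings of the Eighth International Workshop on Artificial Intelligence and Statistics

Zheng Y, Zhou Q (2026) Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976
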